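# Learnability of Independent Cascade Influence with Square-Root Dependence on the Number of Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many cascades are needed to learn the influence function of an Independent Cascade model with $n$ nodes and at most $r$ edges, $r\ge n$, when only seed sets and final active sets are observed. For every directed network, all weights and every seed distribution, $\widetilde O(n^{5/8}r^{1/2}/\epsilon)$ cascades suffice for proper PAC learning under squared loss. The bound becomes $\widetilde O(\sqrt{nr}/\epsilon)$ on acyclic networks, and on arbitrary networks for all but a small constant fraction of common rescalings of the edge rates. On layered networks of any depth whose edges join consecutive layers, it is $\widetilde O(n/\epsilon)$, which we show is optimal up to logarithms. Finally, on every network and for almost every weight vector, maximum likelihood needs only $(2n+\ln(1/\delta))/\epsilon$ cascades once $\epsilon$ is below an instance-dependent threshold. Our results concern sample size and not running time.

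## 1 Introduction

An influence function gives the probability that each member of a network adopts a behavior, as a function of the initial adopters. In applications it must be estimated from past cascades, which often carry no timestamps. Narasimhan, Parkes and Singer [1] showed that this is possible in the Independent Cascade (IC) model. By their Theorem 2, $\widetilde O(n^3r/\epsilon^2)$ such cascades suffice when all weights lie in $[\lambda,1-\lambda]$.

The model has $r$ parameters, so $r/\epsilon$ might seem the best possible bound with linear dependence on $1/\epsilon$. We show that fewer cascades suffice on dense networks. All our results allow arbitrary seed distributions and return an IC model.

- **General networks.** For all weights in $[0,1]$, $\widetilde O(n^{5/8}r^{1/2}/\epsilon)$ cascades suffice. This is $\widetilde O(n^{13/8}/\epsilon)$ even if the graph is unknown. The bound improves to $\widetilde O(\sqrt{nr}/\epsilon)$ if the graph is acyclic, or for most common rescalings of the rates (Theorem 1).
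- **Layered networks.** If edges only join consecutive layers, or the graph is acyclic of polylogarithmic depth, the worst-case sample complexity is $\widetilde\Theta(n/\epsilon)$ (Theorem 2 and Proposition 3).
- **High accuracy.** On every graph and for almost every weight vector, maximum likelihood attains the rate $O(n/\epsilon)$ as $\epsilon\to0$ with the instance fixed (Theorem 4).

The main tool is a backward search for the nodes that can reach a target. We arrange the search so that each step either discloses a parameter or tosses a coin of known bias. Only the disclosures contribute to the prediction error. This bounds the error by the geometric mean of two description lengths, that of the search and that of the whole model.

**Related work.** He et al. [2] extend the bound of [1] to randomly missing activations, with the same dependence on $n$, $r$ and $\epsilon$. Du et al. [3] learn influence as a coverage function. Two routine arguments already improve on [1]. Least squares over a net of weights gives $\widetilde O(r/\epsilon)$, and the Rademacher complexity of coverage functions gives $\widetilde O(n/\epsilon^2)$. We regard their minimum as the baseline. Up to logarithms, our general bound beats it when $r>n^{5/4}$ and $\epsilon<n^{3/8}r^{-1/2}$. The bound $\sqrt{nr}/\epsilon$ beats it when $r>n$ and $\epsilon<\sqrt{n/r}$.

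We borrow several tools:

- the live-edge representation [4] and Sellke's exponential thresholds [5];
- Ball's final-size identity [6] and its connection with susceptibility sets [7], which are the reverse reachable sets of [8];
- the control of Bayes risk through the chain rule for information [9].

Inequality (7) below is a version of the two-cluster estimate of Aizenman, Kesten and Newman [10].

## 2 Preliminaries

Let $G=(V,E)$ be a known directed graph with $n\ge2$ nodes, and put $r=\max\{|E|,n\}$. Each edge $a\to v$ is *live* independently with probability $w_{av}\in[0,1]$. A cascade is a pair $(X,Y)$. The seed set $X$ is drawn from an unknown distribution $\mu$, and $Y\supseteq X$ is the set reachable from $X$ along live edges. Write
$$P_{\mathbf w}(S\mid X)=\mathbf P(Y=S\mid X),\qquad F^{\mathbf w}_u(X)=\mathbf P(u\in Y\mid X).$$

For true weights $\mathbf w^*$, the excess squared error used in [1] is
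$$\mathcal E(F)=\mathrm{err}^{\rm sq}[F]-\mathrm{err}^{\rm sq}[F^{\mathbf w^*}]=\frac1n\sum_{u}\mathbf E_X\big(F_u(X)-F^{\mathbf w^*}_u(X)\big)^2 .$$
A learner receives independent cascades. It *succeeds on* $\mathbf w^*$ if, for every $\mu$, it outputs with probability at least $1-\delta$ weights $\widehat{\mathbf w}\in[0,1]^E$ satisfying $\mathcal E(F^{\widehat{\mathbf w}})\le\epsilon$. The notation $\widetilde O$ hides factors polylogarithmic in $n$, $1/\epsilon$, $1/\delta$ and the sample size.

The *rate* of an edge is $\beta_{av}=-\ln(1-w_{av})$, and $\beta(S,T)$ is the total rate of the edges from $S$ to $T$. For a target node $u$, let $R\ni u$ be the set of nodes with a live path to $u$. The events $u\notin Y$, $X\cap R=\emptyset$ and $Y\cap R=\emptyset$ coincide.

## 3 General Networks

**Theorem 1 (PAC learnability under partial observation).** *For every $G$ and $\epsilon,\delta\in(0,1)$:*

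*(a) There is a learner that uses $\widetilde O(n^{5/8}r^{1/2}/\epsilon)$ cascades and succeeds on every $\mathbf w^*\in[0,1]^E$.*

*(b) If deleting $q\ge0$ nodes makes $G$ acyclic, the same holds with $\widetilde O(\sqrt{(q+1)nr}/\epsilon)$ cascades.*

*(c) For each $\gamma\in(0,1/2)$ there is a learner that uses $\widetilde O(\sqrt{nr/\gamma}/\epsilon)$ cascades and has the following property. For every $\mathbf w\in[0,1]^E$, it succeeds on the weights $w^*_e=1-(1-w_e)^t$ for all $t\in[1/2,1]$ outside a set of measure at most $\gamma$.*

Zero weights are allowed, so (a) applied to the complete graph covers an unknown network. In (c), all rates are multiplied by a single scalar $t$, and the learner knows neither $\mathbf w$ nor $t$. The exceptional set may depend on $\mathbf w,\epsilon,\delta,\gamma$, and may contain $t=1$. The proof is in Appendix A.

## 4 Layered Networks

A *layering* is a partition $V_0,\dots,V_D$ of $V$ such that every edge goes to a strictly higher layer. Its *size* $s$ is the number of pairs $(a,j)$ for which $a$ has an out-neighbor in $V_j$. Always $s\le Dn$. If all edges join consecutive layers, then $s\le n$ regardless of $D$.

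**Theorem 2 (PAC learnability of layered networks).** *If $G$ has a layering of size $s$, there is a learner that uses $\widetilde O((n+s)/\epsilon)$ cascades and succeeds on every $\mathbf w^*\in[0,1]^E$.*

**Proposition 3 (Lower bound).** *Let $n\ge6$, $\epsilon\le1/256$ and $\delta<1/7$. There is a three-layer graph, with edges between consecutive layers only, on which any learner that succeeds on all weights needs more than $\lfloor n/2\rfloor/(512\epsilon)$ cascades. This holds even if the learner may output an arbitrary function.*

Both proofs are in Appendix B.

## 5 The High-Accuracy Regime

The estimator of [1] maximizes a sum of single-node log-likelihoods. Here we use the joint likelihood of the final set.

**Theorem 4 (Asymptotic sample complexity).** *For every $G$ there is a Lebesgue-null set of weights outside which the following holds for every $\mu$. Let $\widehat{\mathbf w}$ maximize $\prod_{i=1}^mP_{\mathbf w}(Y^i\mid X^i)$ over $[0,1]^E$. Then $m\,\mathcal E(F^{\widehat{\mathbf w}})$ converges in distribution to a variable of mean at most $n$. Moreover, for every $\delta\in(0,1)$ there is $\epsilon_0=\epsilon_0(G,\mathbf w^*,\mu,\delta)>0$ such that, for $\epsilon<\epsilon_0$,*
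$$m\ge\frac{2n+\ln(1/\delta)}{\epsilon}$$
*cascades give excess error at most $\epsilon$ with probability at least $1-\delta$.*

The weights need not be identifiable. The proof is in Appendix C.

## 6 Conclusion

From final active sets, IC influence can be learned at rate $1/\epsilon$ with a coefficient that is polynomially smaller than the number of edges on dense networks. We have not proved a uniform $\widetilde O(n/\epsilon)$ bound for all graphs, since Theorem 2 restricts the graph and Theorem 4 is asymptotic. Whether such a bound holds remains open.

# Appendix

## A Proofs for Section 3

**Grids.** For a sample size $m$, put $M=2rm^2$, $\nu=1/(nM^2)$ and $N=nM^3$. Let $\mathcal W_0$ be the set of weight vectors whose rates are multiples of $1/N$ in $[0,M]$. Then $\ln|\mathcal W_0|=O(r\ln(nm))$.

**Reverse searches.** Fix a target $u$ and finite rates. Give each node $a$ an independent $\mathrm{Exp}(1)$ threshold $\xi_a$ and an independent random nondecreasing map $\rho_a:[0,\infty)\to[0,\infty)$. The law of $\rho_a$ does not depend on $\mathbf w$. For each $c$, the variable $\rho_a(c)$ takes finitely many values and satisfies
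$$\mathbf E\,e^{-\rho_a(c)}=e^{-c}.$$
The search is *exact* if every $\rho_a$ is the identity.

Start with $T=\{u\}$ and $b_a=0$ for all $a$. Write $c_a=\beta(\{a\},T)$. As long as some $a\notin T$ has $\rho_a(c_a)>b_a$, choose one by a rule that does not look at the thresholds, and *visit* it in two steps:

1. **Announce** $a$ and $\rho_a(c_a)$.
2. **Test** $a$: set $b_a=\rho_a(c_a)$, and add $a$ to $T$ if $\xi_a\le b_a$.

When no such node remains, make a last announcement of the vector $c=(c_a)_{a\notin T}$. The *transcript* $\Theta$ lists all announcements and test outcomes.

Pad the search with idle steps to a fixed even length $\kappa$, so that announcements are at odd steps and tests at even steps. Using the state after step $k$, define
$$B_k(S)=\mathbf 1(S\cap T=\emptyset)\exp\Big(\sum_{a\in S}b_a\Big).$$
In particular $B_0(S)=\mathbf 1(u\notin S)$. For the final $T$, let $B^\circ(S)=\mathbf 1(S\cap T=\emptyset)e^{\beta(S,T)}$, which is determined by $(T,c)$.

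For fixed $X$, abbreviate $P_{\mathbf w}=P_{\mathbf w}(\cdot\mid X)$ and $\langle p,B\rangle=\sum_Sp(S)B(S)$. The search has *overshoot* at most $\tau$ if
$$\mathbf E\big(\langle P_{\mathbf w},B_\kappa\rangle-2\big)_+\le\tau\qquad\text{for every }X.$$

### A.1 Proof of Theorem 1

The proof has four parts.

- First we record how a search relates to a cascade.

  **Lemma 5 (Final-set identities).** *For finite rates and all $X,T$,*
  $$\sum_{S:\,S\cap T=\emptyset}P_{\mathbf w}(S\mid X)\,e^{\beta(S,T)}=\mathbf 1(X\cap T=\emptyset).\tag1$$
  *If $Y$ and $R$ come from the same live edges, then for disjoint $S,T$,*
  $$\mathbf P(Y=S,R=T\mid X)=P_{\mathbf w}(S\mid X)\,\mathbf P(R=T)\,e^{\beta(S,T)}.\tag2$$

  **Lemma 6 (Properties of a search).** *Given $\mathbf w$:*

  *(i) the success probability of each test is determined by the preceding transcript, and each $B_k(S)$ is a martingale;*

  *(ii) the final $T$ has the law of $R$;*

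  *(iii) given also the final $T$, the maps $\rho_a$, $a\notin T$, are independent, with densities $e^{c_a-\rho_a(c_a)}$ relative to their original laws. Hence the conditional law of $B_\kappa$ depends only on $(T,c)$, and its mean is $B^\circ$.*

  *Proofs.* See Section A.2. By (1), an exact search has overshoot zero.

- The central step bounds the uncertainty in a prediction by two mutual informations.

  **Lemma 7 (Variance bound).** *Fix $X$ and $u$, and let $\mathbf w\in\mathcal W_0$ be random. Given $\mathbf w$, draw $Y\sim P_{\mathbf w}$ and independently run a search of length $\kappa$ and overshoot at most $\tau$. Then*
  $$\operatorname{Var}F^{\mathbf w}_u(X)\le\sqrt{8\,\big(I(\Theta;Y)+\kappa\tau\big)\,I(\mathbf w;Y)}.$$

  *Proof.* See Section A.3.

- Next we construct searches with few visits. The *greedy* search is the exact search that always visits an eligible node maximizing $(c_a-b_a)/c_a$.

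  **Lemma 8 (Short exact searches).** *(i) If deleting $q$ nodes makes $G$ acyclic, some exact search makes at most $(q+1)n$ visits.*

  *(ii) Let the entries of $\beta$ be multiples of $1/M$ in $[0,M]$. Let $\Lambda(t)$ be the expected number of greedy visits at rates $t\beta$, averaged over $u$. Summing over the multiples $t$ of $\nu$ in $[1/2,1]$,*
  $$\nu\sum_t\Lambda(t)\le\Lambda_0,$$
  *where $\Lambda_0=O(n\ln^2(nm))$ does not depend on $\beta$.*

  **Lemma 9 (Short rounded search).** *On $\mathcal W_0$ there is a search with $\kappa=O(n^{5/4}\ln^{5/2}(nm))$ and $\kappa\tau\le1/m$. Its announced values lie in a fixed set of size $\mathrm{poly}(n,m)$.*

  *Proofs.* See Sections A.4 and A.5.

- Finally we pass from priors to a proper learner. Take a finitely supported prior on pairs $(\mathbf w,\mu)$, and let $\mathcal D_i$ denote the first $i$ cascades. The *Bayes risk* is
  $$\mathcal R_m=\frac1n\sum_u\mathbf E\operatorname{Var}\big(F^{\mathbf w}_u(X^{m+1})\mid \mathcal D_m,X^{m+1}\big).$$

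  **Lemma 10 (From Bayes risk to PAC learning).** *Let $\mathcal W\subseteq\mathcal W_0$, and suppose $\mathcal R_m\le\bar\epsilon$ for every such prior with $\mathbf w\in\mathcal W$. Then a proper learner using $O(m\ln(2/\delta))$ cascades has excess error $O(\bar\epsilon)+\widetilde O(n/m)$ with probability at least $1-\delta$. This holds for all $\mu$ and all $\mathbf w^*$ within $2/M$ of $\mathcal W$ in the $L_\infty$ norm.*

  *Proof.* See Section A.6.

*Proof of Theorem 1.* Suppose that each $\mathbf w\in\mathcal W$ is equipped with searches from Lemma 8 or Lemma 9, making at most $\Lambda\ge n$ visits in expectation, averaged over $u$. Fix a prior. Generate the transcripts $\Theta_u$ independently of the cascades given $\mathbf w$.

Transcripts form a prefix-free set of strings over an alphabet of size $\mathrm{poly}(n,m)$. Each visit takes one symbol, and the last announcement takes at most $n+1$. Therefore
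$$\frac1n\sum_uH(\Theta_u)=O(\Lambda\ln(nm)).$$
The chain rule gives
$$\sum_{i=1}^mI(\Theta_u;Y^i\mid \mathcal D_{i-1},X^i)\le H(\Theta_u),\qquad\sum_{i=1}^mI(\mathbf w;Y^i\mid \mathcal D_{i-1},X^i)\le\ln|\mathcal W_0|.\tag3$$

More data cannot increase the Bayes risk, so $\mathcal R_m\le\frac1m\sum_{i=1}^m\mathcal R_{i-1}$. Apply Lemma 7 conditionally on $(\mathcal D_{i-1},X^i)$. Then use Cauchy–Schwarz over the data, $i$ and $u$. By (3),
$$\mathcal R_m=O\Big(\frac{\sqrt{\Lambda r}\,\ln(nm)}m\Big).\tag4$$

It remains to round the weights. Given rates $\beta\in[0,\infty]^E$ and $t\in[1/2,1]$, put
$$\tilde\beta=\lfloor M\min(\beta,M)\rfloor/M,\qquad\tilde t=\nu\lceil t/\nu\rceil.$$
The rates $\tilde t\tilde\beta$ define a point of $\mathcal W_0$, and on every edge
$$|e^{-t\beta}-e^{-\tilde t\tilde\beta}|\le\max\{1/M,e^{-M/2}\}+\nu M\le2/M.$$

For (a) and (b), take $t=1$ and $\mathcal W=\mathcal W_0$. Lemma 9 gives $\Lambda=\widetilde O(n^{5/4})$, and Lemma 8(i) gives $\Lambda=(q+1)n$.

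For (c), let $\mathcal W$ consist of the points of $\mathcal W_0$ at which the greedy search makes at most $\Lambda=\Lambda_0/\gamma$ expected visits, averaged over $u$. By Lemma 8(ii) and Markov's inequality, the values of $t$ whose rounding falls outside $\mathcal W$ have measure at most $\gamma$.

In each case, (4) and Lemma 10 give the result with $m=\widetilde O(\sqrt{\Lambda r}/\epsilon)$. □

### A.2 Proofs of Lemmas 5 and 6

*Proof of Lemma 5.* For $S\supseteq X$, the event $Y=S$ says that $X$ reaches all of $S$ inside $S$, and that no live edge leaves $S$. If $S\cap T=\emptyset$, multiplying its probability by $e^{\beta(S,T)}$ removes the condition on edges into $T$. The result is the probability that the final set is $S$ in the graph $G-T$.

These probabilities sum to one when $X\cap T=\emptyset$. Otherwise every term vanishes. This proves (1).

Likewise, $R=T$ says that all of $T$ reaches $u$ inside $T$, and that no live edge enters $T$. The only edges involved in both events go from $S$ to $T$, and both events require them to be dead. This proves (2). □

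*Proof of Lemma 6.* (i) For $a\notin T$, the history depends on $\xi_a$ only through the event $\xi_a>b_a$. A test at announced value $b'$ therefore fails with probability $e^{-(b'-b_a)}$.

If $a\in S$, failure multiplies $B(S)$ by $e^{b'-b_a}$ and success sets it to zero. If $a\notin S$, then $B(S)$ is unchanged. Announcements do not change $B$.

(ii) By monotonicity, the final $T$ is the smallest set containing $u$ such that $\xi_a>\rho_a(\beta(\{a\},T))$ for all $a\notin T$. It does not depend on the visiting rule.

In an exact search, a test has the same law as checking whether any previously uninspected edge from $a$ into $T$ is live. So $T$ has the law of $R$.

In general, $\{c:\xi_a\le\rho_a(c)\}$ is a half-line that contains each $c$ with probability $1-e^{-c}$. Its endpoint is an $\mathrm{Exp}(1)$ variable. Using these endpoints as thresholds reduces the claim to the exact case.

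(iii) The event that the final set equals a given $T$ is the intersection of two kinds of events. One is determined by $(\xi_a,\rho_a)_{a\in T}$. The others are $\xi_a>\rho_a(c_a)$, one for each $a\notin T$. Conditioning gives the stated independence and densities.

At termination $b_a=\rho_a(c_a)$ for $a\notin T$, so the conditional mean of $e^{b_a}$ is $e^{c_a}$. □

### A.3 Proof of Lemma 7

*Proof.* Let $\mathcal F_k$ be generated by the transcript through step $k$. Put $Q=1-F^{\mathbf w}_u(X)$ and $W=\langle P_{\mathbf w},B_\kappa\rangle$, and define
$$p_k=\mathbf E[P_{\mathbf w}\mid\mathcal F_k],\qquad f_k=\mathbf E[Q\mid\mathcal F_k],\qquad h_k=\langle p_k,B_k\rangle.$$
By Lemma 6(i), $h_k=\mathbf E[W\mid\mathcal F_k]$, and a test does not change the posterior of $\mathbf w$. Thus $p_k$ and $f_k$ change only at odd steps, while $B_k$ changes only at even steps.

**Step 1: a covariance identity.** Put $p^\circ=\mathbf E[P_{\mathbf w}\mid T,c]$ and $h^\circ=\langle p^\circ,B_\kappa\rangle$. By Lemma 6(iii), $B_\kappa$ and $\mathbf w$ are independent given $(T,c)$. Hence $h^\circ=\mathbf E[W\mid T,c,B_\kappa]$. By the same lemma and (1),
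$$\mathbf E[h^\circ\mid\mathbf w,T]=\langle p^\circ,B^\circ\rangle=\mathbf E\big[\langle P_{\mathbf w},B^\circ\rangle\mid T,c\big]=\mathbf 1(X\cap T=\emptyset).$$
Lemma 6(ii) now gives $\mathbf E[h^\circ\mid\mathbf w]=Q$. Since $h^\circ$ is $\mathcal F_\kappa$-measurable,
$$\operatorname{Var}Q=\mathbf E[(Q-f_0)h^\circ]=\mathbf E[(f_\kappa-f_0)h^\circ].$$
Martingale increments at different times are orthogonal, so
$$\operatorname{Var}Q=\sum_{k\text{ odd}}\mathbf E\big[(f_k-f_{k-1})(h_k-h_{k-1})\big]+\mathbf E\big[(f_\kappa-f_0)(h^\circ-h_\kappa)\big].\tag5$$

**Step 2: the changes in $h$ that appear in (5) are small.** Let $\varphi(x)=x\ln x$ and $d(x,y)=x\ln(x/y)-x+y$. The log-sum inequality gives
$$d(\langle p,B\rangle,\langle p',B\rangle)\le\sum_SB(S)\,d(p(S),p'(S)).$$
Consider the potential
$$\Phi_k=\sum_SB_k(S)\varphi(p_k(S)).$$
At an even step, $p$ is fixed and $B$ is a martingale, so the expectation of $\Phi$ does not change. At an odd step, $B$ is fixed and $p$ is a martingale, so
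$$\mathbf E[\Phi_k-\Phi_{k-1}]=\mathbf E\sum_SB_{k-1}(S)\,d(p_k(S),p_{k-1}(S))\ge\mathbf E\,d(h_k,h_{k-1}).$$
Jensen's inequality and $\mathbf E[B_\kappa\mid\mathbf w]=B_0$ bound the total increase:
$$\mathbf E\Phi_\kappa-\Phi_0\le\sum_{S\not\ni u}\big(\mathbf E\varphi(P_{\mathbf w}(S))-\varphi(p_0(S))\big)\le I(\mathbf w;Y).$$
The last inequality holds because the sum over all $S$ equals $I(\mathbf w;Y)$ and has nonnegative terms.

For the last term of (5), fix $S\not\ni u$. Let $\widetilde{\mathbf E}$ denote expectation under the probability measure with density $B_\kappa(S)$. By the conditional independence in Step 1,
$$\widetilde{\mathbf E}[p_\kappa(S)\mid T,c]=\frac{\mathbf E[B_\kappa(S)P_{\mathbf w}(S)\mid T,c]}{B^\circ(S)}=p^\circ(S).$$
Also $\widetilde{\mathbf E}p^\circ(S)=\mathbf E[B_\kappa(S)P_{\mathbf w}(S)]=p_0(S)$. Therefore
$$\widetilde{\mathbf E}\,d(p_\kappa(S),p^\circ(S))=\widetilde{\mathbf E}\varphi(p_\kappa(S))-\widetilde{\mathbf E}\varphi(p^\circ(S))\le\widetilde{\mathbf E}\varphi(p_\kappa(S))-\varphi(p_0(S)).$$
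Summing over $S$ and using the log-sum inequality gives $\mathbf E\,d(h_\kappa,h^\circ)\le\mathbf E\Phi_\kappa-\Phi_0$. Altogether,
$$\sum_{k\text{ odd}}\mathbf E\,d(h_k,h_{k-1})+\mathbf E\,d(h_\kappa,h^\circ)\le2I(\mathbf w;Y).\tag6$$

**Step 3: combining the bounds.** Since $\partial_x^2d(x,y)=1/x$, we have $(x-y)^2\le2\max(x,y)\,d(x,y)$.

There are at most $\kappa$ terms in (5). Up to sign, each has the form $\mathbf E[g(x-y)]$, where $|g|\le1$ and $x,y$ are conditional expectations of $W$. Jensen's inequality gives $\mathbf E(x-2)_+\le\tau$ and $\mathbf E(y-2)_+\le\tau$. Consequently
$$\mathbf E[g^2\max(x,y)]\le2\mathbf Eg^2+2\tau .$$
Over all terms, $\sum\mathbf Eg^2=2\operatorname{Var}f_\kappa$. As $f_\kappa=\mathbf P(u\notin Y\mid\Theta)$, Pinsker's inequality bounds this by $I(\Theta;Y)$. Cauchy–Schwarz in (5), together with (6), gives
$$\operatorname{Var}Q\le\sqrt{4\big(I(\Theta;Y)+\kappa\tau\big)}\,\sqrt{2I(\mathbf w;Y)}.\qquad\square$$

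### A.4 Proof of Lemma 8

*Proof.* (i) Order the nodes of the acyclic part so that every edge between them points to an earlier node. A sweep visits the eligible nodes in this order, and then visits each eligible node among the $q$ deleted ones.

If none of the $q$ nodes joins $T$ during a sweep, no eligible node remains afterwards. So there are at most $q+1$ sweeps.

(ii) Fix $u$ and the thresholds. Let $R_t$ be the final set at rates $t\beta$, with $R_t=\{u\}$ for $t\le0$. These sets increase with $t$. Hence
$$\psi_a(t)=\ln\max\{1/M,\ \beta(\{a\},R_t)\}$$
is nondecreasing, and its total increase is at most $\ell=\ln(nM^2)$.

Every visit has relative increment $(c_a-b_a)/c_a\in[\nu,1]$. For $\alpha=2^j\nu$ with $j\ge0$, call a visit an *$\alpha$-visit* if this increment lies in $(\alpha/2,\alpha]$. Only $O(\ell)$ values of $\alpha$ occur.

Just before an $\alpha$-visit, the greedy choice ensures that every $v\notin T$ satisfies
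$$\xi_v>b_v\ge(1-\alpha)c_v\ge(t-\alpha)\,\beta(\{v\},T).$$
By the minimality of the final set, $R_{t-\alpha}\subseteq T\subseteq R_t$. So at every $\alpha$-visit to $a$,
$$\ln(c_a/t)\in[\psi_a(t-\alpha),\psi_a(t)].$$
Between successive such visits, $\ln c_a$ increases by more than $\alpha/2$. Their number is therefore at most
$$1+\frac2\alpha\big(\psi_a(t)-\psi_a(t-\alpha)\big).$$

The sum of $\psi_a(t)-\psi_a(t-\alpha)$ over the grid splits into at most $\alpha/\nu$ telescoping sums, each at most $\ell$. Thus $\nu$ times the total number of $\alpha$-visits to $a$, over all grid values of $t$, is at most $1+2\ell$. Sum over $a$ and $\alpha$, and average over the thresholds and $u$. □

### A.5 Proof of Lemma 9

*Proof.* **Step 1: the total rate from $Y$ to $R$.** Let $Y$ and $R$ come from the same live edges. We claim that for all $X$ and $x>0$,
$$\mathbf P\big(u\notin Y,\ \beta(Y,R)>6\sqrt n\,x\big)\le2e^{-x}.\tag7$$

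Put $\theta=1/(2\sqrt n)$. Let $L_1(Y)$ and $L_2(R)$ be the likelihood ratios of the marginal laws at rates $(1+\theta)\beta$ against those at rates $\beta$. Applying (2) to both models,
$$\mathbf E\big[\mathbf 1(u\notin Y)\,L_1L_2\,e^{\theta\beta(Y,R)}\big]\le1,$$
because the left side is the probability of $u\notin Y$ at the larger rates.

The law of $R$ is generated by at most $n$ exponential thresholds. Multiplying the edge rates by $1+\theta$ is the same as giving the thresholds rate $1+\theta$. Data processing for the $\chi^2$ divergence gives
$$\mathbf E[1/L_2]\le\Big(\int_0^\infty\frac{e^{-2z}}{(1+\theta)e^{-(1+\theta)z}}\,dz\Big)^n=(1-\theta^2)^{-n}\le\frac43.$$
The same holds for $L_1$, by reversing the edges and starting the search from $X$. Hölder's inequality with three equal exponents yields
$$\mathbf E\big[\mathbf 1(u\notin Y)\,e^{\theta\beta(Y,R)/3}\big]\le(4/3)^{2/3}<2.$$
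Markov's inequality gives (7).

**Step 2: the rounding maps.** Let $x=C\ln(nm)$ for a large absolute constant $C$, and let $\eta=(12\sqrt n\,x^3)^{-1/2}$. Put $g_0=0$ and $g_j=(1+\eta)^{j-1}/N$ for $j\ge1$.

Draw independent uniform variables $U_a\in[0,1]$. For $c\in[g_j,g_{j+1})$ define
$$\rho_a(c)=\begin{cases}g_{j+1}&\text{if }U_a<\dfrac{e^{-g_j}-e^{-c}}{e^{-g_j}-e^{-g_{j+1}}},\\[2mm] g_j&\text{otherwise.}\end{cases}$$
This map is nondecreasing and satisfies $\mathbf Ee^{-\rho_a(c)}=e^{-c}$.

Use any visiting rule. Each visit moves $b_a$ to a higher grid point, and $c_a\le nM$. Hence
$$\kappa=O(n\eta^{-1}\ln(nm))=O(n^{5/4}\ln^{5/2}(nm))$$
suffices, and the announced values lie in a set of size $\mathrm{poly}(n,m)$.

**Step 3: the overshoot.** By (1), $\langle P_{\mathbf w},B^\circ\rangle\le1$. Therefore
$$\big(\langle P_{\mathbf w},B_\kappa\rangle-2\big)_+\le\sum_SP_{\mathbf w}(S)B_\kappa(S)\,\mathbf 1\big(B_\kappa(S)>2B^\circ(S)\big).$$
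Write $\Delta_a=\rho_a(c_a)-c_a$. For $S$ disjoint from $T$, we have $B_\kappa(S)/B^\circ(S)=\prod_{a\in S}e^{\Delta_a}$. This ratio cancels the densities in Lemma 6(iii). By Lemma 6(ii) and (2), the expectation of the right side is
$$\mathbf P\Big(u\notin Y,\ \sum_{a\in Y}\Delta_a>\ln2\Big).\tag8$$
In (8), $Y$ and $R$ come from the same live edges, $c_a=\beta(\{a\},R)$, and the $U_a$ are uniform and independent of $(Y,R)$.

In the threshold representation of $R$, every $a\notin R$ has $c_a<\xi_a$. So $\max_{a\notin R}c_a\le x$ except with probability at most $ne^{-x}$. Combine this with (7). Outside an event of probability at most $(n+2)e^{-x}$, the event $u\notin Y$ implies
$$\sigma^2:=\eta^2\sum_{a\in Y}c_a^2\le6\sqrt n\,x^2\eta^2=\frac1{2x}.$$

Condition on such a pair $(Y,R)$. Each $c_a$ is zero or at least $g_1$, so $\Delta_a$ lies in an interval of length at most $\eta c_a$. Since $\mathbf Ee^{-\Delta_a}=1$, Hoeffding's lemma gives $\mathbf E\Delta_a\le\eta^2c_a^2/8$.

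The sum in (8) thus has mean at most $\sigma^2/8\le1/16$. To exceed $\ln2$ it must exceed its mean by more than $1/2$. By Hoeffding's inequality this has probability at most $e^{-1/(2\sigma^2)}\le e^{-x}$.

We may therefore take $\tau=(n+3)e^{-x}$, and $\kappa\tau\le1/m$ when $C$ is large enough. □

### A.6 Proof of Lemma 10

*Proof.* A predictor maps each of finitely many data sets to a function $2^V\to[0,1]^n$. Predictors form a compact convex set, on which the expected excess error is convex and continuous. The error is linear in the prior, and its minimum for a given prior is $\mathcal R_m$. By the minimax theorem [11], one predictor has expected excess error at most $\bar\epsilon$ for all $\mathbf w\in\mathcal W$ and all $\mu$.

If $\mathbf w^*$ is within $2/M$ of $\mathbf w\in\mathcal W$, their live-edge graphs can be coupled to differ with probability at most $2r/M=m^{-2}$. The training samples then differ with probability at most $1/m$, and the influence functions differ by at most $m^{-2}$. So the expected excess error under $\mathbf w^*$ is at most $\bar\epsilon+3/m$.

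We use the standard median device. Run the predictor on an odd number $k=O(\ln(2/\delta))$ of independent samples, obtaining $F^1,\dots,F^k$. By Markov's and Hoeffding's inequalities, with probability at least $1-\delta/3$ a majority have excess error at most $4(\bar\epsilon+3/m)$.

Draw $m$ further seed sets, and let $\|\cdot\|_m$ be the root mean square over these sets and all nodes. By Bernstein's inequality, with probability at least $1-\delta/3$ every member of that majority satisfies $\|F^j-F^{\mathbf w^*}\|_m\le\zeta$, where
$$\zeta^2=O\big(\bar\epsilon+\ln(2k/\delta)/m\big).$$

Output weights $\widehat{\mathbf w}$ minimizing the median of $\|F^{\mathbf w}-F^j\|_m$ over $j$. This median is at most $\zeta$ at $\mathbf w^*$, and hence also at $\widehat{\mathbf w}$. Two majorities intersect, so $\|F^{\widehat{\mathbf w}}-F^{\mathbf w^*}\|_m\le2\zeta$.

It remains to pass from the sample to $\mu$. Theorem 1 of [12] implies the following for squared loss with labels in $[0,1]$, and a $[0,1]$-valued class of worst-case Rademacher complexity $\mathfrak R_m$. With probability at least $1-\delta'$, the population loss $L$ and empirical loss $\widehat L$ of every member satisfy
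$$L\le2\widehat L+O\big(\mathfrak R_m^2\ln^3(2m)+\ln(1/\delta')/m\big).$$

Each $F^{\mathbf w}_u$ is a convex combination of the $2^n$ functions $X\mapsto\mathbf 1(X\cap T\ne\emptyset)$. Hence $\mathfrak R_m^2=O(n/m)$. Apply the inequality to every $u$, with labels $F^{\mathbf w^*}_u(X)$ and $\delta'=\delta/(3n)$, and average over $u$. □

## B Proofs for Section 4

### B.1 Proof of Theorem 2

With layers, the unbounded weights $B_k$ can be replaced by functions with values in $[0,1]$. Both factors in the covariance are then controlled by the transcript.

*Proof.* Fix $X$ and $u\in V_J$, and let $\mathbf w\in\mathcal W_0$ be random. Generate the sets $T_j=R\cap V_j$ backwards, starting with $T_J=\{u\}$. For $j=J,\dots,1$:

1. Announce $\beta(\{a\},T_j)$ for each $a$ with an out-neighbor in $V_j$.
2. Put each $a\in V_{j-1}$ in $T_{j-1}$ independently, with probability $1-e^{-\beta(\{a\},T_{\ge j})}$.

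The probabilities in step 2 are determined by earlier announcements, so this step does not change the posterior of $\mathbf w$. The transcript satisfies
$$H(\Theta)\le n\ln2+s\ln(nMN+1).$$

Let $h=\mathbf 1(X\cap R=\emptyset)$ and $Q=1-F^{\mathbf w}_u(X)=\mathbf E[h\mid\mathbf w]$. Define
$$\omega_j(S)=\mathbf 1(X\cap T_{>j}=\emptyset)\,\mathbf 1(S\cap T_j=\emptyset)\,e^{-\beta(S\cap V_{<j},\,T_{>j})}\in[0,1].$$
This function is known before the announcement of round $j$. We claim that
$$\mathbf E[h\mid\mathbf w,T_{\ge j}]=\mathbf 1(X\cap T_{\ge j}=\emptyset)\,\mathbf E_{Y\sim P_{\mathbf w}}e^{-\beta(Y\cap V_{<j},\,T_{\ge j})}=\langle P_{\mathbf w},\omega_j\rangle.\tag9$$

For the first equality, $X$ reaches $u$ exactly when $X$ meets $T_{\ge j}$, or a live edge goes from $Y\cap V_{<j}$ to $T_{\ge j}$. The set $T_{\ge j}$ depends on the edges inside $V_{\ge j}$, and $Y\cap V_{<j}$ depends on those inside $V_{<j}$. These two groups of edges and the edges between the two parts are mutually independent.

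For the second equality, hold the sets $T_i$ fixed and condition on $Y\cap V_{<j}$. The probability that $Y$ misses $T_j$ is then $\mathbf 1(X\cap T_j=\emptyset)e^{-\beta(Y\cap V_{<j},T_j)}$.

Now draw $Y\sim P_{\mathbf w}$ independently of $\Theta$ given $\mathbf w$. Let $p_j^-$ and $p_j^+$ be its conditional laws just before and just after announcement $j$.

We have $\operatorname{Var}Q=\operatorname{Cov}(\mathbf E[Q\mid\Theta],h)$. Expand this covariance into martingale increments. Only announcements contribute, so (9) gives
$$\operatorname{Var}Q=\sum_j\mathbf E\big[\langle p_j^+-p_j^-,B_0\rangle\,\langle p_j^+-p_j^-,\omega_j\rangle\big].$$
Both $B_0$ and $\omega_j$ take values in $[0,1]$. Pinsker's inequality and the chain rule therefore give
$$\operatorname{Var}Q\le\sum_j\mathbf E\,\mathrm{TV}(p_j^+,p_j^-)^2\le\tfrac12I(\Theta;Y).$$

Averaging as in Section A.1, with the first inequality of (3), yields $\mathcal R_m=O((n+s)\ln(nm)/m)$. Lemma 10 with $\mathcal W=\mathcal W_0$ finishes the proof. □

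### B.2 Proof of Proposition 3

*Proof.* We use Assouad's argument. Take $k=\lfloor n/2\rfloor$ sources, one hub, and $n-k-1$ followers. Source $i$ has an edge to the hub of weight $w_i=\frac12+\sigma_i\Delta$, where $\Delta=4\sqrt\epsilon\le\frac14$ and the signs $\sigma_i$ are uniform and independent. The hub has an edge of weight one to each follower. The seed is a uniformly random source.

From seed $i$, the hub and each follower have influence $w_i$. These are at least $n/2$ nodes. Let $\widehat w_i$ be the learner's average prediction over them, and guess $\sigma_i$ by the sign of $\widehat w_i-\frac12$. If a fraction $Z$ of the guesses is wrong, Jensen's inequality gives $\mathcal E\ge\Delta^2Z/2$.

Flipping one sign changes the law of $m$ cascades by a KL divergence of
$$\frac mk\,2\Delta\ln\frac{1+2\Delta}{1-2\Delta}\le\frac{16m\Delta^2}k.$$
For $m\le k/(512\epsilon)$ this is at most $1/2$, so the total variation distance is at most $1/2$. Each guess is then wrong with probability at least $1/4$.

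Hence $\mathbf EZ\ge1/4$, and so $\mathbf P(Z>1/8)\ge1/7$. On that event $\mathcal E>\Delta^2/16=\epsilon$. Some fixed sign vector has at least this failure probability. □

## C Proofs for Section 5

### C.1 Proof of Theorem 4

Let $\mathbf w^*\in(0,1)^E$. For a direction $z\in\mathbb R^E$ in the space of rates, the *score* is $\partial_z\ln P_{\mathbf w^*}(Y\mid X)$. Let $s_1,\dots,s_k$ be an orthonormal basis of the space of scores under the law of $(X,Y)$. Put
$$g^u_j(X)=\mathbf E[s_j(X,Y)\,\mathbf 1(u\notin Y)\mid X].$$
The number $k$ can be as large as $|E|$. The total effect of these directions on one node is nevertheless at most $n$.

**Lemma 11 (Effective dimension).** *For every $u$, $\sum_j\mathbf E_X\,g^u_j(X)^2\le n$.*

*Proof.* See Section C.2.

*Proof of Theorem 4.* Fix the support of $\mu$. Let $\Psi$ be the polynomial map sending $\mathbf w$ to the probabilities $P_{\mathbf w}(S\mid X)$, for $X$ in this support. Let $k$ be the maximal rank of its derivative.

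The image $\Psi([0,1]^E)$ is a semialgebraic set of dimension $k$. By stratification [13, Chapter 9], it is locally a smooth $k$-dimensional manifold outside a semialgebraic subset of smaller dimension. The preimage of that subset has empty interior, because $\Psi$ has rank $k$ on a dense open set. Being semialgebraic, the preimage is null.

Discard this preimage, the points of smaller rank, and the boundary of the cube. There are finitely many supports, so one null set serves for all $\mu$.

At any remaining $\mathbf w^*$, the laws $\mu(X)P_{\mathbf w}(S\mid X)$ near the true law form a regular multinomial model. Its tangent space is the span of the scores. A cell that has probability zero at $\mathbf w^*$ has probability zero for all weights.

In such a model the maximum likelihood estimate of the cell probabilities is consistent and asymptotically normal [14]. Explicitly,
$$\sqrt m\,\big(P_{\widehat{\mathbf w}}/P_{\mathbf w^*}-1\big)\Rightarrow\sum_jZ_js_j,$$
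with independent standard normal variables $Z_j$. Influence is linear in the cell probabilities. Therefore
$$m\,\mathcal E(F^{\widehat{\mathbf w}})\Rightarrow\Xi=\frac1n\sum_u\mathbf E_X\Big(\sum_jZ_jg^u_j(X)\Big)^2.$$

Let $\alpha_j\ge0$ be the eigenvalues of this quadratic form. Lemma 11 gives $\mathbf E\Xi=\sum_j\alpha_j\le n$.

Every score $s$ has conditional mean zero given $X$. So
$$\mathbf E[s\,\mathbf 1(u\notin Y)\mid X]^2\le\tfrac14\mathbf E[s^2\mid X],$$
and hence $\alpha_j\le1/4$. By convexity, $-\frac12\ln(1-2\alpha)\le2\alpha\ln2$ on $[0,1/4]$. It follows that
$$\mathbf Ee^{\Xi}=\prod_j(1-2\alpha_j)^{-1/2}\le4^n.$$
Consequently
$$\mathbf P\big(\Xi\ge2n+\ln(1/\delta)\big)\le(4/e^2)^n\delta<\delta.$$

By convergence in distribution, for all sufficiently large $m$ we have $m\mathcal E(F^{\widehat{\mathbf w}})<2n+\ln(1/\delta)$ with probability at least $1-\delta$. This gives the stated sample size once $\epsilon$ is small enough. □

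### C.2 Proof of Lemma 11

*Proof.* Take $Y$ and $R$ from the same live edges, so that $R$ is independent of $X$. For $T$ with $\mathbf P(R=T)>0$, define
$$g_{j,T}(X)=\mathbf 1(X\cap T=\emptyset)\,\mathbf E[s_j\mid X,R=T].$$
Then $g^u_j=\mathbf E_R\,g_{j,R}$.

Let $s_j$ be the score in direction $z$. By (2), and then by differentiating (1),
$$g_{j,T}(X)=\sum_{S:\,S\cap T=\emptyset}\partial_zP_{\mathbf w^*}(S\mid X)\,e^{\beta(S,T)}=-\sum_az(\{a\},T)\,\phi_{a,T}(X).$$
Here $z(\{a\},T)$ is the sum of $z$ over the edges from $a$ to $T$, and
$$\phi_{a,T}(X)=\sum_{S\ni a,\ S\cap T=\emptyset}P_{\mathbf w^*}(S\mid X)\,e^{\beta(S,T)}.$$

Thus all the $g_{j,T}$ lie in the space $\mathcal V_T=\mathrm{span}\{\phi_{a,T}:a\in V\}\subseteq L^2(\mu)$. This space has dimension at most $n$, and its members vanish on seed sets that meet $T$.

Let $K_T(x,X)=\sum_ie_i(x)e_i(X)$, where $(e_i)$ is an orthonormal basis of $\mathcal V_T$. For $x$ in the support of $\mu$,
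$$g_{j,T}(x)=\mathbf E_X[K_T(x,X)\,g_{j,T}(X)]=\mathbf E[K_T(x,X)\,s_j(X,Y)\mid R=T].$$
Averaging over $R$ gives
$$g^u_j(x)=\mathbf E[K_R(x,X)\,s_j(X,Y)].$$

The $s_j$ are orthonormal, so Bessel's inequality gives $\sum_jg^u_j(x)^2\le\mathbf E\,K_R(x,X)^2$. The average of the right side over $x\sim\mu$ is $\mathbf E\dim\mathcal V_R\le n$. □
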